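# SHORTEST PATHS, CRITICAL PRICES, AND THE THREE-FACILITY LOADING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the three-facility loading problem, we buy facilities with capacities $1$, $C$ and $\lambda C$ on the arcs of an undirected network in order to carry a single commodity from its origin to its destination. Flow is free, and the bound on the number of facilities is large. Magnanti and Mirchandani proved that if the ratios of the facility costs are the same on every arc, then three families of cutset inequalities give a linear program with an integer optimal design. We give a short, self-contained proof of their theorem.

The proof (i) writes down the cost of serving the demand on one arc as a function of the facility prices; (ii) recognizes the capacity inequality and the three cutset inequalities as the cost bounds at the breakpoints of this function; and (iii) obtains the bound at all other nonnegative prices by linear interpolation. It needs no dual program, no partition of the parameter space, and no separate validity proof. The argument extends to any number of facilities with divisible capacities and common nonnegative cost ratios.

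**Keywords:** Shortest paths, network loading, cutset inequalities, divisible capacities.

## 1. INTRODUCTION

A shortest path is the cheapest way to buy one unit of capacity between two nodes. Suppose instead that we need $d$ units, and that capacity comes in three sizes: a low capacity (LC) facility carries one unit, a medium capacity (MC) facility carries $C$ units, and a high capacity (HC) facility carries $\lambda C$ units. Suppose also that these facilities cost $a_{ij}$, $m_1a_{ij}$ and $m_2a_{ij}$ on arc $\{i,j\}$, so that the *breakeven points* $m_1$ and $m_2$ do not depend on the arc. A natural design finds the cheapest mix of facilities for one arc and repeats it along a shortest path. Which linear inequalities certify that this design is optimal? And why those?

Magnanti and Mirchandani [5, Theorem 5.3] answered the first question with three families of cutset inequalities. Their proof divides the parameter space into seven regions and supplies a dual solution for each. They verify one region in detail and leave the others to similar computations. The validity of their two new families takes a Chvátal–Gomory induction and a further algebraic argument.

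The closest later work is that of Pochet and Wolsey [7]. They showed that *partition inequalities* describe the convex hull of the integer knapsack cover set with any number of divisible capacities. They developed these inequalities from properties of optimal solutions and separated them by a recursive decomposition; see the accounts of Kianfar [4] and Chen and Dai [2]. Marcotte [6] had treated the packing version. Kianfar derived the partition inequalities by repeated mixed-integer rounding, and Wolsey and Yaman [8] added bounded continuous variables. Atamtürk and Günlük [1] survey the applications to network design. The shortest earlier route to the theorem that we know of is to combine the result of Pochet and Wolsey with a packing of cuts. That route leaves the main difficulty inside the quoted result.

Our proof starts from the second question. As a function of the prices, the cost of the cheapest mix is piecewise linear. It has two breakpoints in the HC price, and at each of these it has two breakpoints in the MC price. The four resulting price pairs give the capacity inequality and the three cutset inequalities. Interpolating twice then proves the required single-arc result in a few lines.

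Several ingredients are not new. The shortest path design comes from [5]. Grouping the demand into nested blocks is the usual way to optimize with divisible capacities (compare [6, 7]). The passage from one arc to a network is the classical packing of cuts by distance from the origin (Fulkerson [3]), which [5] also uses. Testing a piecewise linear function at its breakpoints is standard in parametric programming. Our contribution is to use this test, one price at a time, in place of the dual solutions and the convex hull theorem. We have not found that argument in the literature. No cited result is used in our proofs.

Section 2 states the model. Section 3 treats a single arc, and Section 4 proves the theorem. Section 5, which the main proof does not need, considers more facilities, and Section 6 concludes.

## 2. NOTATION AND MODEL FORMULATION

Let $G=(N,A)$ be an undirected network containing a path from the origin $O$ to the destination $D\ne O$. The demand $d$ and the parameters $C$ and $\lambda$ are positive integers. Write

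$$d=p\lambda C+qC+r,\qquad p\ge 0,\quad 0\le q\le\lambda-1,\quad 1\le r\le C,$$

with $p,q,r$ integers. Then $\lceil d/C\rceil=p\lambda+q+1$ and $\lceil d/\lambda C\rceil=p+1$. For a real number $a$, let $a^+=\max(a,0)$ and $a^-=\min(a,0)$.

The design variables $x_{ij},y_{ij},z_{ij}$ count the LC, MC and HC facilities on arc $\{i,j\}$, and $f_{ij},f_{ji}$ are its two flows. As in [5], a sufficiently large integer $L$ bounds the design variables; we take any $L\ge d$. An *O-D cutset* consists of the arcs between $S$ and $N\setminus S$, for a node set $S$ containing $O$ but not $D$. Given such a cutset, $X,Y,Z$ denote the sums of $x_{ij},y_{ij},z_{ij}$ over its arcs.

[Problem P(FACET3)]:

$$\text{minimize}\quad\sum_{\{i,j\}\in A}a_{ij}\,(x_{ij}+m_1y_{ij}+m_2z_{ij})$$

subject to:

$$\sum_j f_{ji}-\sum_j f_{ij}=\begin{cases}-d&\text{if } i=O\\ d&\text{if } i=D\\ 0&\text{otherwise,}\end{cases}$$

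$$f_{ij}+f_{ji}\le x_{ij}+Cy_{ij}+\lambda Cz_{ij},\qquad f_{ij},f_{ji}\ge0,\qquad 0\le x_{ij},y_{ij},z_{ij}\le L$$

for every arc, and, for every O-D cutset,

$$X+rY+\lambda rZ\ \ge\ r(p\lambda+q+1),\tag{2.1}$$

$$X+\min(qC+r,\,C)\,Y+(qC+r)Z\ \ge\ (qC+r)(p+1),\tag{2.2}$$

$$X+rY+r(q+1)Z\ \ge\ r(q+1)(p+1).\tag{2.3}$$

A net flow of $d$ units crosses each O-D cutset, so every feasible solution also satisfies the capacity inequality

$$X+CY+\lambda CZ\ \ge\ d.\tag{2.4}$$

The integer loading problem P(IP3) omits (2.1)–(2.3) and requires the design variables to be integers.

## 3. THE SINGLE-ARC LOADING PROBLEM

Divide the $d$ units of demand into $p$ *blocks* of $\lambda C$ units and a final block of $qC+r$ units. Divide each of the first $p$ blocks into $\lambda$ *pieces* of $C$ units. Divide the final block into $q$ pieces of $C$ units and a final piece of $r$ units.

A *standard loading* serves each block either with one HC facility or piece by piece. In the latter case, each piece receives either one MC facility or one LC facility per unit. We identify the loading with its vector $(X,Y,Z)$ of facility counts. Its capacity is at least $d$, and each of its components is at most $d$.

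Let the three facilities have prices $1$, $m_1\ge0$ and $m_2\ge0$. The least costs of serving a piece of $C$ units and a piece of $r$ units are

$$u=\min(m_1,C)\qquad\text{and}\qquad v=\min(m_1,r).$$

The blocks are served independently, so a cheapest standard loading costs

$$\kappa(m_1,m_2)=p\,\min(m_2,\ \lambda u)+\min(m_2,\ qu+v).\tag{3.1}$$

Note that $qu+v\le\lambda u$, because $v\le u$ and $q+1\le\lambda$. By the definition of $\kappa$, every standard loading satisfies the *price inequality*

$$X+m_1Y+m_2Z\ \ge\ \kappa(m_1,m_2)\tag{3.2}$$

for all $m_1,m_2\ge0$.

Call a pair of prices *critical* if $m_1\in\{r,C\}$ and $m_2\in\{qu+v,\lambda u\}$. Table I evaluates (3.1) at the four critical pairs.

**Table I. The critical price inequalities**

| $m_1$ | $(u,v)$ | $m_2$ | $\kappa(m_1,m_2)$ | Inequality (3.2) is |
|---|---|---|---|---|
| $r$ | $(r,r)$ | $\lambda r$ | $r(p\lambda+q+1)$ | (2.1) |
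| $C$ | $(C,r)$ | $qC+r$ | $(qC+r)(p+1)$ | (2.2), with $C$ as the coefficient of $Y$ |
| $r$ | $(r,r)$ | $r(q+1)$ | $r(q+1)(p+1)$ | (2.3) |
| $C$ | $(C,r)$ | $\lambda C$ | $d$ | (2.4) |

If $q\ge1$, the second row is exactly (2.2). If $q=0$, then (2.2) coincides with (2.3), and it implies the second row when $Y\ge0$. Thus each of (2.1)–(2.4) is a price inequality, and we have the following result.

**Lemma 3.1.** *Every standard loading satisfies (2.1)–(2.4). Every nonnegative vector that satisfies (2.1)–(2.4) satisfies the four critical price inequalities.*

Our only tool is an evident *breakpoint test*. Let $0\le\alpha\le\beta$, and suppose that a function is affine on $[0,\alpha]$, affine on $[\alpha,\beta]$, and nondecreasing on $[\beta,\infty)$. If it is nonnegative at $0$, $\alpha$ and $\beta$, then it is nonnegative on $[0,\infty)$.

**Proposition 3.2.** *A nonnegative real vector $(X,Y,Z)$ that satisfies the four critical price inequalities satisfies (3.2) for all $m_1,m_2\ge0$.*

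**Proof.** Let $F(m_1,m_2)=X+m_1Y+m_2Z-\kappa(m_1,m_2)$.

*Step 1: vary the MC price.* By (3.1),

$$F(m_1,\,qu+v)=X+m_1Y+(qu+v)Z-(p+1)(qu+v),$$

$$F(m_1,\,\lambda u)=X+m_1Y+\lambda uZ-(p\lambda u+qu+v).$$

Recall that $u=\min(m_1,C)$ and $v=\min(m_1,r)$. As functions of $m_1$, both expressions are therefore affine on $[0,r]$ and on $[r,C]$, and have slope $Y\ge0$ thereafter. At $m_1=0$ they equal $X\ge0$. At $m_1=r$ and $m_1=C$ they are the slacks of the critical inequalities. By the breakpoint test, both are nonnegative for all $m_1\ge0$.

*Step 2: vary the HC price.* Fix $m_1\ge 0$. By (3.1), $F(m_1,\cdot)$ is affine on $[0,qu+v]$ and on $[qu+v,\lambda u]$, and has slope $Z\ge0$ thereafter. It equals $X+m_1Y\ge0$ at $0$, and Step 1 shows that it is nonnegative at the two breakpoints. The breakpoint test gives $F(m_1,m_2)\ge0$ for all $m_2\ge0$. ∎

**Example.** Take $d=74$, $C=10$ and $\lambda=3$, as in [5]. The critical pairs are $(4,12)$, $(10,14)$, $(4,8)$ and $(10,30)$, and the corresponding values of $\kappa$ are $32$, $42$, $24$ and $74$. At prices $(7,16)$, the two steps amount to averaging the four inequalities. The result is $X+7Y+16Z\ge43$, and the standard loading $(4,1,2)$ attains this bound.

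## 4. THE THREE-FACILITY LOADING PROBLEM

We can now prove Theorem 5.3 of [5]. We place no restriction on the breakeven points or on the signs of the costs.

**Theorem 4.1.** *Let $L\ge d$. For all $\mathbf a\in\mathbb R^{A}$ and all real $m_1,m_2$, problem P(FACET3) has an optimal solution in which $\mathbf x$, $\mathbf y$ and $\mathbf z$ are integer and all $d$ units flow on one path.*

**Proof.** *Feasibility.* Suppose that a design respects the bounds and that, on each arc of some O-D path, it is componentwise at least a standard loading. Send $d$ units along that path. The flow and capacity constraints then hold. Every O-D cutset contains an arc of the path, and (2.1)–(2.3) have nonnegative coefficients, so these inequalities hold by Lemma 3.1. The solution is therefore feasible.

*Construction.* Assume first that $m_1,m_2\ge0$, and put $\kappa=\kappa(m_1,m_2)$ and $M=L(1+m_1+m_2)$. Let $\pi_i$ be the distance from $O$ to node $i$ with arc lengths $a_{ij}^+$, and let $P$ be a shortest O-D path. Load $(L,L,L)$ on every arc with $a_{ij}<0$, a cheapest standard loading on every other arc of $P$, and nothing elsewhere. Since $L\ge d$, this integer design is feasible with the flow on $P$. Its cost is

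$$\kappa\,\pi_D+M\sum_{\{i,j\}\in A}a_{ij}^-.\tag{4.1}$$

*Lower bound.* Take any feasible solution and put $g_{ij}=x_{ij}+m_1y_{ij}+m_2z_{ij}$, so that $0\le g_{ij}\le M$. By Lemma 3.1 and Proposition 3.2, the sum of $g_{ij}$ over any O-D cutset is at least $\kappa$.

For $0\le t<\pi_D$, the node set $\{i:\pi_i\le t\}$ defines an O-D cutset $K_t$. An arc $\{i,j\}$ with $\pi_i\le\pi_j$ lies in $K_t$ only if $\pi_i\le t<\pi_j$. Since $\pi_j\le\pi_i+a_{ij}^+$, these values of $t$ form an interval of length at most $a_{ij}^+$. Consequently,

$$\sum_{\{i,j\}\in A}a_{ij}^+g_{ij}\ \ge\ \int_0^{\pi_D}\sum_{\{i,j\}\in K_t}g_{ij}\;dt\ \ge\ \kappa\,\pi_D.$$

Adding $\sum a_{ij}^-g_{ij}\ge M\sum a_{ij}^-$ shows that the solution costs at least (4.1). The constructed solution is thus optimal.

*Negative breakeven points.* If $m_1<0$ or $m_2<0$, every arc has a facility type of nonpositive cost. Set each design variable with a nonpositive cost coefficient to $L$ and the others to $0$. This design minimizes the objective subject to the bounds alone. On every arc it is at least a standard loading that uses just one facility type, so it is feasible with the flow on any O-D path. ∎

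The proof did not require the cutset inequalities to be valid for all integer designs. That fact, which includes Proposition 5.1 of [5], also follows quickly.

**Corollary 4.2.** *Inequalities (2.1)–(2.3) are valid for P(IP3). Hence the solution constructed in Theorem 4.1 is also optimal for P(IP3).*

**Proof.** By Lemma 3.1, it suffices to show that a nonnegative integer vector $(X,Y,Z)$ satisfying (2.4) is componentwise at least some standard loading. Assign the HC facilities to blocks while they last, taking the final block last. Then assign the MC facilities to the unserved pieces, taking the final piece last. If any demand is still unserved, then all the HC and MC facilities have been used, and each is full. The remaining demand is then $d-\lambda CZ-CY\le X$, so the LC facilities can serve it. ∎

**Remarks.**

(i) The lower bound uses the flows only through (2.4). The theorem therefore also holds for the formulation in the design variables alone, with constraints (2.1)–(2.4) and the bounds. This is Theorem 5.4 of [5]. The single-path statement in Corollary 4.2 and Theorem 4.1 gives Theorem 5.5 of [5].

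(ii) When $m_1,m_2\ge0$, the proof needs only that $L$ be at least the largest component of one cheapest standard loading.

## 5. MORE THAN THREE FACILITIES

With more facilities, we apply the breakpoint test once for each price. Proposition 5.1 below is in substance the theorem of Pochet and Wolsey [7], so we claim only its proof.

Let facility types $0,\dots,k$ have capacities $C_0=1$ and $C_h=\lambda_hC_{h-1}$, where the $\lambda_h$ are positive integers. Write $d-1=\sum_{h=0}^k q_hC_h$ with nonnegative integers $q_h$ satisfying $q_h<\lambda_{h+1}$ for $h<k$.

At level $h$, divide the demand into consecutive groups of $C_h$ units, the final group possibly being smaller. Level $k$ has $q_k$ full groups followed by the final group. For $h\ge1$, a full group of level $h$ consists of $\lambda_h$ full groups of level $h-1$. The final group of level $h$ consists of $q_{h-1}$ full groups and the final group of level $h-1$. A standard loading serves every group of level $k$. A group of level $h$ is served either by one facility of type $h$ or, if $h\ge1$, by serving each of its subgroups.

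Consider prices $\mathbf m=(m_0,\dots,m_k)\ge\mathbf 0$ with $m_0=1$. The least costs $u_h$ and $v_h$ of serving a full group and the final group of level $h$ are given by $u_0=v_0=1$ and

$$\beta_h=\lambda_hu_{h-1},\qquad \alpha_h=q_{h-1}u_{h-1}+v_{h-1},\qquad u_h=\min(m_h,\beta_h),\qquad v_h=\min(m_h,\alpha_h).$$

By induction, $\alpha_h\le\beta_h$ and $v_h\le u_h$. A cheapest standard loading costs $\kappa(\mathbf m)=q_ku_k+v_k$. Say that $\mathbf m$ is *critical at $h$* if $m_h\in\{\alpha_h,\beta_h\}$, and *critical* if this holds for $h=1,\dots,k$. There are at most $2^k$ critical vectors. For $k=2$ they give Table I.

**Proposition 5.1.** *If a real vector $\mathbf X\ge\mathbf 0$ satisfies $\mathbf m\cdot\mathbf X\ge\kappa(\mathbf m)$ for all critical $\mathbf m$, then it does so for all $\mathbf m\ge\mathbf 0$ with $m_0=1$.*

**Proof.** We show by induction on $h$ that the inequality holds whenever $\mathbf m$ is critical at every index greater than $h$. The case $h=0$ is the hypothesis, and the case $h=k$ is the conclusion.

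Let $h\ge1$ and take such an $\mathbf m$. Hold $m_0,\dots,m_{h-1}$ fixed and replace $m_h$ by a parameter $t\ge0$. For each $n>h$, recompute $m_n$ as $\alpha_n$ or $\beta_n$, making the same choice as in $\mathbf m$. Then $u_n=m_n$ and $v_n=\alpha_n$ for $n>h$. It follows that these later prices, and $\kappa$, are fixed linear combinations of $u_h=\min(t,\beta_h)$ and $v_h=\min(t,\alpha_h)$.

The slack $\mathbf m\cdot\mathbf X-\kappa(\mathbf m)$ is thus affine in $t$ on $[0,\alpha_h]$ and on $[\alpha_h,\beta_h]$, and has slope $X_h\ge0$ thereafter. At $t=0$ it equals $\sum_{n<h}m_nX_n\ge0$. At $t=\alpha_h$ and $t=\beta_h$ it is nonnegative by the induction hypothesis. The breakpoint test completes the induction. ∎

**Corollary 5.2.** *Suppose that the capacities are divisible as above, and that type $h$ costs $m_ha_{ij}$ on arc $\{i,j\}$, where $\mathbf a\in\mathbb R^A$, $m_0=1$ and $\mathbf m\ge\mathbf 0$. Consider the linear program with the flow and capacity constraints, bounds $0$ and $L\ge d$ on the design variables, and the critical price inequalities on every O-D cutset. This program has an optimal solution with integer design variables.*

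**Proof.** Standard loadings again have capacity at least $d$, have components at most $d$, and satisfy every price inequality. Repeat the first three parts of the proof of Theorem 4.1 with $M=L\sum_hm_h$, using Proposition 5.1 in place of Proposition 3.2. ∎

## 6. CONCLUSIONS

The common breakeven point theorem rests on three observations:

(i) the capacity and cutset inequalities bound the cost of a single arc at four critical pairs of prices;

(ii) linear interpolation extends these bounds to all nonnegative prices; and

(iii) cuts at increasing distances from the origin carry the single-arc bound to the network.

Divisibility enters through the nested blocks, which give each price just two breakpoints. The common cost ratios enter through (iii), where one distance function must serve all the facility types. The argument makes no claim about flow costs or about breakeven points that vary by arc. In the latter case, an example in [5] shows that the cutset inequalities need not yield an integer optimum.
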